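# Expected Regret and Pseudo-Regret are Within a Factor $\tilde O(d^{1/6})$ When the Adversary is Adaptive

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d losses on a polytope with a unique optimal action, expected regret and pseudo-regret are known to agree up to $o(1)$. We determine how much of this survives when the feedback is bandit and the adversary reacts to the player. Take any $d$-dimensional polytope, bounded affine losses, and a horizon $T$ of at least a fixed power of $d$. We prove that the minimax expected regret $V_T$ and the minimax pseudo-regret $\overline V_T$ satisfy $V_T\le(d\sqrt T)^{1/3}\,\overline V_T^{\,2/3}$ and $V_T\le d^{1/6}\,\overline V_T$, up to powers of $\log T$. Both inequalities are sharp, and the first is attained over the whole range of possible pseudo-regrets, from $\sqrt{dT}$ to $d\sqrt T$.

**Keywords:** online optimisation, bandits, regret, adaptive adversaries

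## 1. Introduction

In a linear bandit problem the player picks an action $x_t$ from a polytope $\mathcal P\subset\mathbb R^d$ on each turn. The adversary simultaneously picks a loss vector $\ell_t$, and the player is told only $\ell_t\cdot x_t$. The two usual measures of performance are the *expected regret* and the *pseudo-regret*,

$$\mathbb E[R_T]=\mathbb E\Big[\max_{x\in\mathcal P}\sum_{t=1}^T\ell_t\cdot(x_t-x)\Big],\qquad \overline R_T=\max_{x\in\mathcal P}\mathbb E\Big[\sum_{t=1}^T\ell_t\cdot(x_t-x)\Big].$$

The first compares the player to the action that was really best. The second is smaller and easier to bound, so one would like to know what a pseudo-regret bound says about expected regret.

Anderson and Leith (2022) show that for i.i.d losses with a unique optimal action the difference is $o(1)$. Their starting point is that the difference does not depend on the player. This fails for an *adaptive* adversary, whose losses depend on the earlier actions. The natural question is then about the best players. Write $V_T$ and $\overline V_T$ for the minimax values of $\mathbb E[R_T]$ and $\overline R_T$, both taken against adaptive adversaries. How large can $V_T$ be, given $\overline V_T$?

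We answer this up to logarithmic factors. Theorem 1 says that on every polytope

$$V_T\ \lesssim\ (d\sqrt T)^{1/3}\,\overline V_T^{\,2/3}\ \lesssim\ d^{1/6}\,\overline V_T .$$

Thus a pseudo-regret bound of $d^\alpha\sqrt T$ against adaptive adversaries, however it was proved, implies that expected regret $d^{(1+2\alpha)/3}\sqrt T$ is achievable. Theorem 2 says this exponent cannot be lowered for any $\alpha\in[1/2,1]$. In particular there is a polytope with $\overline V_T\approx d^{1/2}\sqrt T$ and $V_T\approx d^{2/3}\sqrt T$.

### 1.1 Previous Bounds Against Adaptive Adversaries

Earlier bounds on expected regret come from modifying particular algorithms. On the simplex Auer et al. (2002) and Audibert and Bubeck (2010) show the two minimax values agree up to logarithms. For general domains the work of Bartlett et al. (2008), Abernethy and Rakhlin (2009) and Lee et al. (2020) led to the bound $V_T\le\tilde O(d\sqrt T)$ of Zimmert and Lattimore (2022). This matches the pseudo-regret on the hardest domains, but leaves a factor $\sqrt d$ on domains with pseudo-regret $\sqrt{dT}$. Mayo (2026) recently removed that factor for linear losses on the Euclidean ball, answering a question of Bubeck et al. (2012). Foster et al. (2022) bound the regret of general decision problems, but their upper bound pays for the logarithm of the number of actions, which here can be of order $d$. In the other direction, Auer and Chiang (2016) separate the two notions for players that must also have logarithmic regret on i.i.d losses. We place no restriction on the player.

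Our proofs borrow several ideas. Designs that minimise a Gaussian width appear in Katz-Samuels et al. (2020) and Maiti et al. (2026). The latter also use balls in orthogonal subspaces to separate adaptive from fixed sampling in best-arm identification, and each level of our example has a similar shape. Bounding regret by information is due to Russo and Van Roy (2016). Bubeck et al. (2015) apply it to adversarial losses through the minimax theorem. Lemma 7 adapts the polynomial argument behind Pisier's $K$-convexity bound (see Pisier, 1989).

## 2. Notation

We write $\|x\|$ and $\|x\|_1$ for the Euclidean and $\ell_1$ norms, and $\|H\|_F$ and $\|H\|_*$ for the Frobenius and trace norms. For $A\succeq0$ let $\|x\|_A^2=x^\top Ax$ and $\|x\|_{A^{-1}}=\sup\{x\cdot\theta:\|\theta\|_A\le1\}$. The letter $C$ denotes absolute constants, and $f\lesssim g$ means $f\le C(\log T)^Cg$.

**Assumption 1** The polytope $\mathcal P$, with vertex set $\mathcal V$, spans $\mathbb R^d$ for some $d\ge2$. There is a vector $e_0$ with $e_0\cdot x=1$ for all $x\in\mathcal P$.

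**Assumption 2** Each $\ell_t$ lies in $\mathcal L=\{\ell:|\ell\cdot x|\le1\text{ for all }x\in\mathcal P\}$. It may depend on $x_1,\dots,x_{t-1}$ and on private randomness. The horizon is known and satisfies $T\ge d^{C_0}$ for a large absolute constant $C_0$.

Assumption 1 says that constant losses are allowed. It holds for the simplex and the permutahedron. Any polytope with affine losses takes this form after we append a coordinate equal to one. We use the condition on $T$ without comment to bound fixed powers of $d\log T$ by small powers of $T$.

We will use three standard reductions.

**(a) Hidden benchmarks.** Suppose an adversary draws $z\in\mathcal P$ before play and forces $\mathbb E\sum_t\ell_t\cdot(x_t-z)\ge r$ against every player. Conditioning on $z$ shows $\overline V_T\ge r$.

**(b) Gaussian losses.** Let $\sigma=1/(20\sqrt{\log T})$. Our adversaries use losses $\ell_t'+\ell_t''+\sigma g_te_0$, where $\ell'_t\in\mathcal L/3$ and the $g_t$ are independent standard normals. The middle term satisfies $|\ell_t''\cdot x|\le T^{-1/8}\|\xi_t\|$ on $\mathcal P$, where $\xi_t$ is conditionally a centred Gaussian in at most $d$ dimensions with covariance at most $I$. Such losses all lie in $\mathcal L$ with probability at least $1-T^{-10}$. By Cauchy-Schwarz, switching to zero losses at the first violation changes the expected regret against any benchmark by at most $1$.

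**(c) Known priors.** Our players use only vertices, and replace the feedback by a random sign $o_t$ with mean $\ell_t\cdot x_t/2$. They then have finitely many deterministic strategies. By the minimax theorem it suffices to treat an adversary that draws a *seed* from a known finitely supported distribution and follows the deterministic strategy named by the seed. When bounding $\overline V_T$ the seed also names the benchmark.

We also need the crude bounds

$$\sqrt{T/2}\ \le\ \overline V_T\ \le\ Cd\sqrt{T\log T}.\tag{1}$$

For the first, take $\ell\in\mathcal L$ with range $[-1,1]$ on $\mathcal P$, multiply it by independent signs drawn before play, and use (a) and Khintchine's inequality. The second is due to Bubeck et al. (2012).

## 3. Preliminaries

This section turns a bound on pseudo-regret into a statement about the geometry of $\mathcal P$. Define

$$n_0=\lceil\log_2(20T)\rceil,\quad \varepsilon=\frac1{100n_0},\quad \kappa=\frac{\sigma\varepsilon}4,\quad \gamma=\frac{2(\overline V_T+1)}{\kappa T},\quad \rho=\gamma\sqrt T .$$

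By (1) we have $T^{-1/2}\le\gamma\le T^{-1/3}$ and $\rho\lesssim\overline V_T/\sqrt T\lesssim d$.

By Kiefer and Wolfowitz (1960) we can choose coordinates, and a distribution $p^\circ$ on $\mathcal V$, so that $\mathbb E_{p^\circ}[aa^\top]=I$ and $\|x\|^2\le d$ on $\mathcal P$. For $z\in\mathcal P$ let $\mathcal D(z)$ be the set of distributions $p$ on $\mathcal V$ with $\ell\cdot(\mathbb E_p[a]-z)\le\gamma$ for all $\ell\in\mathcal L$. These are the ways to explore while losing almost the same as $z$. Put

$$A(p)=\gamma I+\mathbb E_p[aa^\top],\qquad \mathcal A(z)=\{A(p):p\in\mathcal D(z)\},\qquad \omega(z,H)=\min_{A\in\mathcal A(z)}\|A^{-1/2}H\|_* ,$$

where $H$ is a $d\times d$ matrix. The set $\{(z,A):A\in\mathcal A(z)\}$ is convex.

The function $A\mapsto\|A^{-1/2}H\|_*$ is convex and decreasing. Indeed it equals $\operatorname{tr}\big[(H^{-1}AH^{-\top})^{-1/2}\big]$ for invertible $H$, and the general case follows by continuity. Averaging two minimisers gives

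$$\omega(z,H+H')\le\sqrt2\,\big(\omega(z,H)+\omega(z,H')\big).\tag{2}$$

Let $\nu$ be a finitely supported distribution on $\mathcal P$ with mean $z$. Let $\mathcal H(\nu)$ be the set of matrices $\mathbb E[z'G^\top]$ over all couplings of $z'\sim\nu$ with a standard Gaussian $G\in\mathbb R^d$. This set is compact, convex and invariant under right multiplication by orthogonal matrices. The *width* of $\nu$ is

$$w(\nu)=\min_{A\in\mathcal A(z)}\ \max_{H\in\mathcal H(\nu)}\|A^{-1/2}H\|_* .$$

A benchmark drawn from a wide distribution takes a long time to find.

**Lemma 1** Suppose $w(\nu)\ge1$ and $\tau\le w(\nu)^2/\gamma^2$. There is an adversary of the form (b) that, given $z'\sim\nu$, forces $\mathbb E\sum_{t=1}^\tau\ell_t\cdot(x_t-z')\ge\kappa\gamma\tau$ against every player.

**Proof** Kakutani's theorem gives $B\in\mathcal A(z)$ and $H\in\mathcal H(\nu)$ such that, for $\Lambda=B^{-1/2}H$,

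- $H$ maximises $H'\mapsto\operatorname{tr}(B^{-1/2}H')$ over $\mathcal H(\nu)$;
- $B$ maximises $A\mapsto\operatorname{tr}(\Lambda B^{-1/2}AB^{-1/2})$ over $\mathcal A(z)$.

Write $w=\operatorname{tr}\Lambda$. By orthogonal invariance $w=\|\Lambda\|_*=\max_{H'}\|B^{-1/2}H'\|_*\ge w(\nu)$. In particular $\Lambda$ is symmetric and positive semidefinite.

Let $Q(x)=\|B^{-1/2}x\|_\Lambda^2$. The second property gives $\mathbb E_p[Q]\le w$ for $p\in\mathcal D(z)$. Now let $p$ be any distribution on $\mathcal V$ and let $\Delta=\max_{\ell\in\mathcal L}\ell\cdot(\mathbb E_p[a]-z)$. Mixing $p$, with weight $\gamma/(\gamma+\Delta)$, into a distribution with mean $z$ gives an element of $\mathcal D(z)$. Hence $\mathbb E_p[Q]\le w(1+\Delta/\gamma)$. By the minimax theorem and convexity of $Q$ there is $\lambda\in\mathcal L$ with

$$Q(x)\le w+\frac w\gamma\,\lambda\cdot(x-z)\qquad\text{for all }x\in\mathcal P.\tag{3}$$

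Let $(z',G)$ be a coupling that gives $H$. Let $\theta=\varepsilon G+\sqrt{1-\varepsilon^2}\,G'$ for an independent standard Gaussian $G'$. The adversary plays

$$\ell_t=\frac\kappa2\lambda-sB^{-1/2}(\theta-\bar\theta_t)+\sigma g_te_0,\qquad s=\frac{\sigma\gamma}{2w},$$

where $\bar\theta_t$ is the conditional mean of $\theta$ given the earlier actions and feedback. The conditional law of $\theta$ is Gaussian with covariance $\Sigma_t=(I+J_t)^{-1}\succeq I-J_t$, where

$$J_t=(s/\sigma)^2\sum_{t'<t}B^{-1/2}x_{t'}x_{t'}^\top B^{-1/2}.$$

The middle term of $\ell_t$ has mean zero on $x_t$. To evaluate it on $z'$, apply Lemma 7 to $Z=B^{-1/2}z'$. It says $\mathbb E[Z\mid\theta]$ has Jacobian $\varepsilon D(\theta)$ with $\mathbb E\|D(\theta)-\Lambda\|_*\le w/4$. Given $\theta$, the play is independent of $z'$. So Gaussian integration by parts gives

$$\mathbb E[(\theta-\bar\theta_t)\cdot Z]=\varepsilon\,\mathbb E\operatorname{tr}(\Sigma_tD(\theta))\ge\varepsilon\Big(\frac{3w}4-\frac{s^2}{\sigma^2}\,\mathbb E\sum_{t'=1}^\tau Q(x_{t'})\Big).$$

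Since $s\varepsilon=2\kappa\gamma/w$ and $(s/\sigma)^2\le1/(4\tau)$, summing over $t$ gives

$$\mathbb E\sum_{t=1}^\tau\ell_t\cdot(x_t-z')\ge\frac32\kappa\gamma\tau-\frac{\kappa\gamma}{2w}\,\mathbb E\sum_{t=1}^\tau Q(x_t)+\frac\kappa2\,\mathbb E\sum_{t=1}^\tau\lambda\cdot(x_t-z).$$

By (3) the right-hand side is at least $\kappa\gamma\tau$. ■

**Lemma 2** Every $\nu$ has $w(\nu)\le\rho$, and $\sqrt d\le C\rho$. Moreover, let $z_0,\dots,z_N\in\mathcal P$ be a martingale for a finite filtration $(\mathcal G_j)$, and let $\nu_j$ be the law of $z_j$ given $\mathcal G_{j-1}$. Then $\mathbb E\sum_{j=1}^N w(\nu_j)^2\le3\rho^2+N$.

**Proof** Let $\tau_j=\lfloor w(\nu_j)^2/\gamma^2\rfloor$ if $w(\nu_j)\ge1$, and $\tau_j=0$ otherwise. The adversary draws the whole martingale before play. For $j=1,2,\dots$ it runs Lemma 1 with $z'=z_j$ for $\tau_j$ turns, until time runs out. Any remaining losses are zero. Given $\mathcal G_j$ and the first $j$ runs, the mean of $z_N$ is $z_j$. So (a) with benchmark $z_N$, together with (b), gives

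$$\kappa\gamma\,\mathbb E\min\Big\{T,\sum_j\tau_j\Big\}\le\overline V_T+1=\kappa\gamma T/2.$$

For a one-step martingale this says $\tau_1\le T/2$. Hence $w(\nu)\le\rho$ for every $\nu$.

In general it says $\sum_j\tau_j\ge T$ with probability at most $1/2$. The same holds for each tail $\sum_{j'>j}\tau_{j'}$ given any atom of $\mathcal G_j$. Let $M$ be the largest conditional expectation of such a tail. Stopping when the partial sum first reaches $T$ gives $M\le3T/2+M/2$, so $M\le3T$. The last claim follows from $w(\nu_j)^2\le\gamma^2\tau_j+1$.

It remains to show $w(p^\circ)\ge\sqrt d/C$. Let $A$ attain this width, and note $\operatorname{tr}A\le2d$. Draw $a,a'\sim p^\circ$ and $G$ independently and put $v=a-a'$. Let $z'=a$ if $G\cdot A^{-1/2}v\ge0$, and $z'=a'$ otherwise. Then $z'\sim p^\circ$, so

$$w(p^\circ)\ge\mathbb E[G\cdot A^{-1/2}z']=\mathbb E\|v\|_{A^{-1}}/\sqrt{2\pi}.$$

We have $\mathbb E\|v\|^2\ge d$, $\|v\|^2\le4d$ and $\mathbb E\|v\|_A^2\le4d$. So with probability at least $1/16$ both $\|v\|^2\ge d/2$ and $\|v\|_A^2\le64d$. In that case $\|v\|_{A^{-1}}\ge\|v\|^2/\|v\|_A\ge\sqrt d/16$. ■

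## 4. Polytopes

The best action in hindsight can depend on the player's own estimation errors. The adversary sees those errors and the player does not. So there are two filtrations, and Lemma 2 supplies good designs only to someone who knows the larger one. The next lemma bounds the price of knowing only the smaller one.

Call a sequence $(\eta_j)$ of martingale differences for $(\mathcal G_j)$ *nearly Gaussian* if, conditionally on each atom of $\mathcal G_{j-1}$, there is a standard Gaussian $G_j$ on an extension of the space with $\mathbb E\big\|\eta_j-\mathbb E[G_j\mid\mathcal G_j]\big\|^2\le1$.

**Lemma 3** Let $\mathcal F_j\subset\mathcal G_j$, for $0\le j\le N\lesssim d$, be filtrations on a finite probability space. Let $x^*$ be a random vertex, let $\mu_j=\mathbb E[x^*\mid\mathcal F_j]$, and let $(\eta_j)$ be nearly Gaussian for $(\mathcal G_j)$. Then

$$\mathbb E\sum_{j=1}^N\omega\big(\mu_{j-1},\ \mathbb E[x^*\eta_j^\top\mid\mathcal F_{j-1}]\big)^2\lesssim(d\rho^2)^{2/3}.$$

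**Proof** Draw the $G_j$ independently given the finite space, each with its conditional law given $\mathcal G_j$. Then $G_j$ is independent of $\mathcal G_{j-1}^+=\sigma(\mathcal G_{j-1},G_1,\dots,G_{j-1})$. Write $\mathbb E_j$ for expectation given $\mathcal F_j$. Let $z_j=\mathbb E[x^*\mid\mathcal G_j]$, let $\nu_j$ be as in Lemma 2, and put

$$\Lambda_j=\mathbb E[(z_j-z_{j-1})G_j^\top\mid\mathcal G_{j-1}]\in\mathcal H(\nu_j),\qquad H_j=\mathbb E_{j-1}[\Lambda_j]=\mathbb E_{j-1}[x^*G_j^\top].$$

We build three $\mathcal F_{j-1}$-measurable elements of $\mathcal A(\mu_{j-1})$ and let $A_j$ be their average.

*The first design* is $\gamma I+\mathbb E_{j-1}[x^*x^{*\top}]$. It dominates $U_{j-1}$, where $U_j=\gamma I+\mathbb E_j[(x^*-z_j)(x^*-z_j)^\top]$. We have $\mathbb E_{j-1}[U_{j-1}-U_j]=\mathbb E_{j-1}[(z_j-z_{j-1})(z_j-z_{j-1})^\top]$. So Lemma 8 gives

$$\mathbb E\sum_jv_j\lesssim d,\qquad\text{where }v_j=\mathbb E_{j-1}\|z_j-z_{j-1}\|^2_{A_j^{-1}}.\tag{4}$$

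*The second design* is $\mathbb E_{j-1}[B_j]$, where $B_j\in\mathcal A(z_{j-1})$ attains $w(\nu_j)$. Note $\|B_j^{-1/2}\Lambda_j\|_*\le w(\nu_j)$.

*The third design* looks at all the remaining steps at once. Define $\Gamma_N=0$ and

$$\Gamma_{j-1}=\big(\bar\Gamma_j^2+H_jH_j^\top\big)^{1/2},\qquad\bar\Gamma_j=\mathbb E_{j-1}[\Gamma_j].$$

We claim $\Gamma_j=\mathbb E_j[x^*W_j^\top]$ for a standard Gaussian $W_j$ independent of $\mathcal G_j^+$. Take $W_N$ independent of everything. Polar decomposition gives $[\bar\Gamma_j\ \ H_j]=\Gamma_{j-1}O_j$, where $O_j$ is an $\mathcal F_{j-1}$-measurable $d\times2d$ matrix with orthonormal rows. Then $W_{j-1}=O_j\binom{W_j}{G_j}$ is standard Gaussian and independent of $\mathcal G^+_{j-1}$. Also $\mathbb E_{j-1}[x^*W_{j-1}^\top]=[\bar\Gamma_j\ \ H_j]O_j^\top=\Gamma_{j-1}$, which proves the claim by backward induction.

Applying Lemma 2 to the law of $x^*$ given $\mathcal F_{j-1}$ now gives $A\in\mathcal A(\mu_{j-1})$ with $\|A^{-1/2}\Gamma_{j-1}\|_*\le\rho$. This is the third design.

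Let $\Gamma_j'=\Gamma_j+\gamma I$ and $E=\Gamma_{j-1}-\bar\Gamma_j$. The square root is operator monotone, so $E\succeq0$. Since $H_jH_j^\top=\Gamma_{j-1}E+E\Gamma_{j-1}-E^2$, we get $\|(\Gamma'_{j-1})^{-1}H_j\|_F^2\le2\operatorname{tr}((\Gamma'_{j-1})^{-1}E)$. The claim shows $\Gamma_j\preceq\sqrt d\,I$, so Lemma 8 applies to $(\Gamma_j')$. Altogether

$$\mathbb E\sum_j\|(\Gamma'_{j-1})^{-1}H_j\|_F^2\lesssim d,\qquad\|A_j^{-1/2}\Gamma'_{j-1}\|_*\le\sqrt3(\rho+d\sqrt\gamma)\le C\rho.\tag{5}$$

*Splitting $H_j$.* Fix an integer $r\ge1$ and a real $\beta>0$. Let $P$ project onto the top $\min\{r,d\}$ left singular vectors of $A_j^{-1/2}\Gamma'_{j-1}$. By (5) the squares of the remaining singular values sum to at most $C\rho^2/r$. Hence

$$\|(I-P)A_j^{-1/2}H_j\|_*^2\le\frac{C\rho^2}r\|(\Gamma'_{j-1})^{-1}H_j\|_F^2.\tag{6}$$

Next let $S=PA_j^{-1/2}B_j^{1/2}$. The second design ensures $\mathbb E_{j-1}\|S\|_F^2\le3r$. Let $P'$ project onto the left singular vectors of $S$ with singular value above $\sqrt\beta$. Its rank is at most $\|S\|_F^2/\beta$, and so

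$$\begin{aligned}\|PA_j^{-1/2}\Lambda_j\|_*&\le\|(I-P')SB_j^{-1/2}\Lambda_j\|_*+\|P'PA_j^{-1/2}\Lambda_j\|_*\\&\le\sqrt\beta\,w(\nu_j)+\beta^{-1/2}\|S\|_F\,\|A_j^{-1/2}\Lambda_j\|_F.\end{aligned}$$

Bessel's inequality gives $\mathbb E_{j-1}\|A_j^{-1/2}\Lambda_j\|_F^2\le v_j$. Apply $\mathbb E_{j-1}$ and use Jensen and Cauchy-Schwarz to get

$$\|PA_j^{-1/2}H_j\|_*^2\le2\beta\,\mathbb E_{j-1}[w(\nu_j)^2]+6rv_j/\beta.\tag{7}$$

Finally, $\mathbb E_{j-1}[x^*\eta_j^\top]-H_j=\mathbb E_{j-1}\big[(z_j-z_{j-1})(\eta_j-\mathbb E[G_j\mid\mathcal G_j])^\top\big]$. After multiplying by $A_j^{-1/2}$ this has trace norm at most $\sqrt{v_j}$.

Now sum over $j$, using (4)–(7), Lemma 2 and $N\lesssim d\le C\rho^2$. The quantity in the lemma is

$$\lesssim\frac{\rho^2d}r+\beta\rho^2+\frac{rd}\beta+d.$$

Take $r=\lceil(d\rho^2)^{1/3}\rceil$ and $\beta=(d/\rho)^{2/3}$. ■

**Theorem 1** Under Assumptions 1 and 2, the minimax expected regret and the minimax pseudo-regret satisfy

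$$\overline V_T\ \le\ V_T\ \lesssim\ (d\sqrt T)^{1/3}\,\overline V_T^{\,2/3}\ \lesssim\ d^{1/6}\,\overline V_T.$$

**Proof** The first inequality is immediate. The last follows from $\sqrt d\le C\rho\lesssim\overline V_T/\sqrt T$. For the middle one, fix a prior as in (c). We construct a player with $\mathbb E[R_T]\lesssim(d\rho^2)^{1/3}\sqrt T$. Let $x^*$ be the best vertex in hindsight, with ties broken by a fixed rule.

*The player.* The relative interior of $\mathcal P$ has a self-concordant barrier $F$ with parameter at most $Cd$ (Nesterov and Nemirovskii, 1994). Let $x_c$ be its minimiser, let $|\cdot|_x$ be the norm given by its Hessian at $x$, and write $\hat x=(1-\gamma)x+\gamma x_c$. We use three standard properties, for $y$ in the affine hull of $\mathcal P$.

1. If $|y-x|_x\le1$ then $y\in\mathcal P$.
2. $F(y)\ge F(x)+\nabla F(x)\cdot(y-x)+|y-x|_x-\log(1+|y-x|_x)$.
3. $F(\hat x)\le F(x_c)+Cd\log(1/\gamma)$ for all $x\in\mathcal P$.

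A *history* records the actions, signs and coin tosses so far. The strategy is specified by a point $\mu_h\in\mathcal P$ and a distribution $p_h$ on $\mathcal V$ for each history $h$. Time is divided into blocks. Suppose the current history is $h$ and the current block began at history $h_0$.

- Toss a fair coin $\chi_t\in\{0,1\}$. If $\chi_t=1$, draw $x_t$ from $(p_{h_0}+\gamma p^\circ)/(1+\gamma)$.
- If $\chi_t=0$, draw a vertex whose mean is the point of $\mathcal P$ nearest to $2\hat\mu_h-\hat\mu_{h_0}$. Use barycentric coordinates in a fixed triangulation with vertices in $\mathcal V$.
- Let $\Delta_t=|\hat\mu_h-\hat\mu_{h_0}|_{\hat\mu_{h_0}}$. After the turn, end the block with probability $\min\{1,(4\Delta_t-1)_+\}$. Always end it once it has length $\tau=\lceil T/d\rceil$.

*Choosing the parameters.* The law of $x^*$ depends on the strategy, so we need a fixed point. Every sequence of signs has positive likelihood under every seed. Hence the posterior of the seed is defined at every history and does not depend on the parameters. The law of the remaining play depends on them continuously.

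Let $\bar\ell_t$ be the posterior mean of $\ell_t$ before turn $t$. For a block beginning at $h$, define

$$L=\sum_{t\text{ in the block}}(\bar\ell_t-\ell_t),\qquad K_h=\mathbb E[x^*L^\top\mid h]\,A(p_h)^{1/2}.$$

The correspondence $\mathcal D$ is continuous, since its constraints can be met strictly. By Berge's theorem and convexity, the minimisers of $\|A(p)^{-1/2}K_h\|_*$ over $p\in\mathcal D(\mu_h)$ form a nonempty convex set whose graph in the parameters is closed. Kakutani's theorem therefore gives parameters such that $\mu_h=\mathbb E[x^*\mid h]$ for all $h$, and $p_h$ is such a minimiser whenever $h$ begins a block. For those $h$,

$$\mathbb E[x^*\cdot L\mid h]=\operatorname{tr}\big(A(p_h)^{-1/2}K_h\big)\le\omega(\mu_h,K_h).\tag{8}$$

*Counting blocks.* The process $\hat\mu_h$ is now a martingale. A block that is cut short by the coin contains a turn with $\Delta_t>1/4$. By property 2 and optional stopping, the expected increase of $F(\hat\mu_h)$ over a block is at least a constant times the probability of this. There are at most $d+1$ other blocks.

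So by property 3, at the start of any block the expected number of remaining blocks is at most $Cd\log T$. Applying Markov's inequality $\lceil\log_2T\rceil$ times shows that, with probability at least $1-1/T$, there are at most $N=\lceil Cd\log^2T\rceil$ blocks.

*The regret.* If $\Delta_t\le1/2$ then $2\hat\mu_h-\hat\mu_{h_0}\in\mathcal P$ by property 1. The conditional expected loss on that turn is then at most $\bar\ell_t\cdot\mu_h+C\gamma$. Each block contains at most one other turn. Let $h_j$ be the history after $j$ blocks, where blocks after turn $T$ are empty. Then (8) gives

$$\mathbb E[R_T]\le C\gamma T+CN+\mathbb E\sum_{j=1}^N\omega(\mu_{h_{j-1}},K_{h_{j-1}}).\tag{9}$$

Let $\mathcal F_j$ be generated by $h_j$, and $\mathcal G_j$ by $h_j$ and the seed. In block $j$ write $A=A(p_{h_{j-1}})$ and $\zeta_t=(1+\gamma)\chi_to_tA^{-1/2}x_t$. Given the past and the seed, $\zeta_t$ has mean $A^{1/2}\ell_t/4$. Given only the past, it has mean $A^{1/2}\bar\ell_t/4$. In both cases its second moment is at most $I$, and $\|\zeta_t\|\le2\sqrt{d/\gamma}$.

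Summing over the block, put

$$\eta_j=\frac1{\sqrt{2\tau}}\sum_t\big(\zeta_t-A^{1/2}\ell_t/4\big),\qquad\eta_j'=\frac1{\sqrt{2\tau}}\sum_t\big(\zeta_t-A^{1/2}\bar\ell_t/4\big).$$

Pad each sum with zeros to length $\tau$ and apply Lemma 9 with $b=4\sqrt{d/\gamma}$. Since $bd/\sqrt\tau\le4d^2T^{-1/4}$, the sequence $(\eta_j)$ is nearly Gaussian for $(\mathcal G_j)$, and $(\eta_j')$ is nearly Gaussian for $(\mathcal F_j)$. Moreover

$$K_{h_{j-1}}=4\sqrt{2\tau}\ \mathbb E[x^*(\eta_j-\eta_j')^\top\mid\mathcal F_{j-1}].$$

Apply Lemma 3 to $(\eta_j)$, and then to $(\eta'_j)$ with both filtrations equal to $(\mathcal F_j)$. By (2) and Cauchy-Schwarz the sum in (9) is $\lesssim\sqrt{N\tau}\,(d\rho^2)^{1/3}\lesssim(d\rho^2)^{1/3}\sqrt T$. The other terms of (9) obey the same bound because $\gamma T=\rho\sqrt T$ and $\rho\lesssim d$. ■

## 5. Examples

We now show Theorem 1 is sharp. The polytope has $k$ levels, each containing $k$ cubes of dimension $m$. The benchmark picks a corner of the $i$-th cube on every level, for a single index $i$. Extra actions make each level easy to learn until the adversary has announced, through its losses, the corners picked on the earlier levels.

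If the benchmark is fixed before play, then comparing the announcements with the feedback gives away $i$. If it is chosen in hindsight, the announcements can be made independent of the feedback, and $i$ stays hidden throughout.

Fix integers $2\le k\le m$ and put $D=8m$, $d=1+kD+k^2m$ and $\delta=d^{-3}$. Note $k^2m\le d\le6k^2m$. A greedy choice and Hoeffding's inequality give a map $\phi:\{\pm1\}^m\to\{\pm1/D\}^D$ whose values pairwise differ in at least $D/4$ places. We call these values *codewords*. Each has $\ell_1$ norm $1$, while the midpoint of two distinct codewords has $\ell_1$ norm at most $3/4$. Let $Q=\{y\in\mathbb R^D:\|y\|_1\le7/8\}$, and let $Y$ be the convex hull of $Q$ and the codewords.

Write points as $x=(1,y_1,\dots,y_k,u_1,\dots,u_k)$ with $y_j\in\mathbb R^D$ and $u_j\in(\mathbb R^m)^k$. Let $e_i\otimes b\in(\mathbb R^m)^k$ have $b$ in slot $i$ and zero elsewhere.

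Choose a *depth* $n\in\{1,\dots,k\}$, an *index* $i\in\{1,\dots,k\}$ and corners $b_1,\dots,b_n\in\{\pm1\}^m$. Set $b_j=0$ for $j>n$. The corresponding *piece* consists of the points with

$$y_j=\phi(b_j)\ \ (j<n),\qquad y_n=(1-\delta)\phi(b_n)+\delta q\ \ (q\in Q),\qquad y_j\in Y\ \ (j>n),$$

$$u_j=e_i\otimes b_j+v_j,\qquad|v|_n:=\sum_{j\le n}\|v_j\|_1+\frac1{d^2}\sum_{j>n}\|v_j\|_1\le1-\frac nk.$$

Let $\mathcal P_{k,m}$ be the convex hull of all the pieces. It satisfies Assumption 1, since a piece of depth one already spans $\mathbb R^d$.

**Theorem 2** For $T\ge d^{C_0}$ the polytope $\mathcal P_{k,m}$ has

$$\overline V_T\le C\,m\sqrt{kT\log m},\qquad V_T\ge\frac1C\,mk\sqrt{T/\log T}.$$

Since $(d\cdot km^2)^{1/3}\le Cmk$, every $\mathcal P_{k,m}$ attains the middle inequality of Theorem 1 up to logarithms. As $k$ goes from $2$ to $m$, the quantity $m\sqrt k$ goes from order $d$ to order $\sqrt d$. For $k=m$ we get $V_T/\overline V_T\gtrsim\sqrt k\ge d^{1/6}/C$.

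The two halves of Theorem 2 are Lemmas 4 and 6.

### 5.1 The Expected Regret Is Large

**Lemma 4** On $\mathcal P_{k,m}$ we have $V_T\ge mk\sqrt{T/\log T}/C$.

**Proof** Let $\tau=\lfloor T/k\rfloor$ and $s=(\sigma/2)\sqrt{k/\tau}$. The adversary draws $i$ uniformly and plays $k$ stages of $\tau$ turns, followed by zero losses. It chooses $b_j$ at the end of stage $j$. For stage $j$ define the penalty

$$\psi(x)=\frac1{6k}\sum_{h<j}\big(1-D\,\phi(b_h)\cdot y_h\big).$$

Each summand lies in $[0,2]$, so $0\le\psi\le1/3$. On a piece of depth at least $j$ we have $\|u_j\|^2\le4m$. On a piece of depth $n<j$ we have $\|u_j\|\le d^2$, and the term $h=n$ gives $\psi\ge\delta/(48k)$. By convexity,

$$\|u_j\|^2\le4m+d^9\psi(x)\qquad\text{on }\mathcal P_{k,m}.\tag{10}$$

In stage $j$ the adversary draws a fresh standard Gaussian $\theta\in(\mathbb R^m)^k$ and plays

$$\ell_t\cdot x=\psi(x)-s(\theta-\bar\theta_t)\cdot u_j+\sigma g_t.$$

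Here $\bar\theta_t$ is the conditional mean of $\theta$ given the *transcript*, which consists of the actions and feedback so far together with $b_1,\dots,b_{j-1}$.

Write $u_{j,t}$ for the $u_j$ component of $x_t$. At the end of the stage the conditional law of $\theta$ is Gaussian, with some mean $\bar\theta$ and covariance

$$\Sigma=\Big(I+\frac k{4\tau}\sum_tu_{j,t}u_{j,t}^\top\Big)^{-1}.$$

The adversary computes $\xi=\Sigma^{-1/2}(\theta-\bar\theta)$ and lets $b_j$ be the vector of signs of slot $i$ of $\xi$.

We claim $i$ stays independent of the transcript. If this holds at the start of stage $j$, then $i$ is independent of $\theta$ and the transcript together throughout the stage. So given $i$ and the transcript, $\xi$ is standard Gaussian and $b_j$ is uniform. Adding $b_j$ to the transcript therefore preserves independence.

Compare the player to a point of the piece with depth $k$, index $i$ and corners $b_1,\dots,b_k$. This point pays no penalty. By the claim, its expected gain on each turn of stage $j$ is

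$$s\,\mathbb E[(e_i\otimes b_j)\cdot\Sigma^{1/2}\xi]=\sqrt{\frac2\pi}\,\frac sk\,\mathbb E\operatorname{tr}\Sigma^{1/2}\ge\frac s{2k}\Big(km-\frac k{8\tau}\mathbb E\sum_t\|u_{j,t}\|^2\Big).$$

The player's expected loss over the stage is $\Psi=\mathbb E\sum_t\psi(x_t)\ge0$. By (10) the stage contributes at least $s\tau m/4+(1-sd^9/16)\Psi\ge s\tau m/4$ to the regret. Sum over the $k$ stages and apply (b). ■

### 5.2 The Pseudo-Regret Is Small

The geometric fact we need is that any doubt about $b_j$ lets the player explore the later levels for free. Write $u_{>j}$ for $(u_{j+1},\dots,u_k)$, and similarly $b_{<j}$.

**Lemma 5** Let $x$ lie in a piece of depth $n>j$. Let $x'$ lie in a piece of depth at least $j$ with a different $j$-th corner. Let $e$ be a signed coordinate vector among the coordinates $u_{>j}$. Then for $0\le a\le d^2/(2k)$, the point $(1-\delta/2)x+(\delta/2)x'+ae$ lies in a piece of depth at most $j$.

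**Proof** Let $h\le j$ be the first level at which the corners differ. We use the piece of depth $h$ with the index and corners of $x$. The conditions on $y$ at levels other than $h$ are clear. At level $h$ the new point equals $(1-\delta)\phi(b_h)+\delta q$ with $q=(\phi(b_h)+y'_h)/2$, and $\|q\|_1\le3/4+\delta\le7/8$.

The new $v$ is the sum of the old $v$, the corners beyond level $h$, the vector $(\delta/2)(u'-u)$, and $ae$. Its $|\cdot|_h$ norm is at most

$$\Big(1-\frac nk\Big)+\frac{km}{d^2}+\delta(km+1)+\frac1{2k}\le1-\frac hk.\qquad■$$

**Lemma 6** On $\mathcal P_{k,m}$ we have $\overline V_T\le Cm\sqrt{kT\log m}$ for every $T$.

**Proof** Fix a prior as in (c). The benchmark $x^*$ can be taken to be a vertex of a piece. It comes with a *label* $(n,i,b,q,v,y_{>n})$, in which $q$, $v$ and the $y_h$ are vertices of their ranges. On a given turn, $\nu$ and $\mathbb E_\nu$ refer to the posterior. We write $\bar x=\mathbb E_\nu[x^*]$ and $\bar\ell=\mathbb E_\nu[\ell_t]$. For a statistic $S$ of the label, $\ell^S=\mathbb E_\nu[\ell_t\mid S]$.

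Our action will have conditional mean $\bar x$, and we write $A$ for its conditional second moment. The conditional regret on the turn is then $r(x^*)$, where $r(w)=\mathbb E_\nu[w\cdot(\bar\ell-\ell_t)]$.

By Pinsker's inequality, conditioning on a value of $S$ changes the law of $(x_t,o_t)$ by a relative entropy of at least $\|\ell^S-\bar\ell\|_A^2/8$. So if $w$ is a function of $S$ then

$$r(w)^2\le8\,\mathbb E_\nu\|w\|_{A^{-1}}^2\ I_t(S),\tag{11}$$

where $I_t(S)$ is the mutual information between $S$ and $(x_t,o_t)$ under $\nu$. From any stopping time on, the expected sum of the $I_t(S)$ is at most the entropy of $S$ at that time.

We split $x^*$ into terms $w$ and call $\mathbb E\sum_tr(w)^2$ the *cost* of a term. A term adds at most $\sqrt{T\cdot\text{cost}}$ to the regret.

*Step 1: Stages.* Start in stage $1$. Stage $j\le k$ ends as soon as some corner $\hat b_j$ has $\nu(b_j\notin\{0,\hat b_j\})\le\delta$. This may happen before any turn of the stage is played. Stage $k+1$ never ends, and we put $b_{k+1}=0$.

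Let $E_j$ be the event that $b_h\in\{0,\hat b_h\}$ for all $h<j$. The probability that stage $j$ is reached and $E_j$ fails is at most $k\delta$. On $E_j$ the depth determines $b_{<j}$. So the expected entropy of $b_{<j}$ given $n$ at the start of stage $j$, counted as zero if that stage is not reached, is at most

$$2\sqrt{k\delta}+k\delta\cdot km\le3/d.\tag{12}$$

In stage $j$ let $Z=(n,i,q,v,b_{<j})$. The first four entries take at most $d^C$ values. With (12) this gives $\mathbb E\sum_{t=1}^TI_t(Z)\le C\log d$.

*Step 2: What can be explored.* Fix a turn in stage $j$. Call a random vector $w$ *explorable* if some random point $a\in\mathcal P_{k,m}$ with mean $\bar x$ has $\mathbb E[ww^\top]\preceq C\,\mathbb E[aa^\top]$. Clearly $x^*$ is explorable. By mixing, so is any sum or difference of boundedly many explorable vectors.

Define $\tilde x=x^*$ if $n\le j$. If $n>j$, draw $x'$ from $\nu$ conditioned to have its $j$-th corner outside $\{0,b_j\}$, and put $\tilde x=(1-\delta/2)x^*+(\delta/2)x'$. The conditioning event has probability above $\delta$, because the stage has not ended. So $\tilde x$ has the same mean as a distribution $\nu'$ with $\nu/2\le\nu'\le2\nu$. An equal mixture of $\tilde x$ and a draw from $2\nu-\nu'$ has mean $\bar x$.

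Let $e$ be a uniformly random signed coordinate vector among $u_{>j}$. Lemma 5 lets us add $d^2e/(2k)$ to $\tilde x$ when $n>j$. Subtracting the two mixtures shows that

$$\mathbf 1\{n>j\}\,(d^2/k)\,e\quad\text{is explorable.}\tag{13}$$

Let $F_h=\{n<h\}$ for $h\le j$, and let $F_h$ be the sure event for $h>j$. Put $\bar y_h=\mathbb E_\nu[y_h\mid F_h]$, and write $[y]_h$ for $y$ placed in the coordinates $y_h$. Suppose $y'_h\in Y$ are any random points, jointly distributed with the label, with $\mathbb E[y'_h\mid F_h]=\bar y_h$. We claim

$$\sum_{h=1}^k\mathbf 1_{F_h}[y'_h-\bar y_h]_h\quad\text{is explorable.}\tag{14}$$

For the terms $h\le j$, replace $y_h$ in $x^*$ on the event $F_h$, once by $y'_h$ and once by $\bar y_h$, and subtract. Both points lie in $\mathcal P_{k,m}$ and have mean $\bar x$.

For the terms $h>j$, Lemma 5 says the mean of $\tilde x$ is in the convex hull of the pieces of depth at most $j$. There the coordinates $y_{>j}$ range freely over $Y^{k-j}$. Since $\nu'\ge\nu/2$, we have $\mathbb E_{\nu'}[y_h]+(y'_h-\bar y_h)/2\in Y$. Averaging with the mean of $2\nu-\nu'$ gives $\bar x+\frac14\sum_{h>j}[y_h'-\bar y_h]_h\in\mathcal P_{k,m}$. This proves (14).

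*Step 3: The action.* Let $x^+$ have $u_h=e_i\otimes b_h$ for $h>j$ and be zero elsewhere. Define $x^\circ$ by

$$x^*=x^\circ+x^++\sum_{h=1}^k\mathbf 1_{F_h}[y_h-\bar y_h]_h.\tag{15}$$

Then $x^\circ$ is a function of $(Z,b_j)$. The second moment of $x^+$ is dominated by that of (13). Together with (14), this shows $x^\circ$ is explorable.

Let $\hat y_h=y_h$ for $h\ne n$. Let $\hat y_n$ equal $q$ with probability $\delta$ and $\phi(b_n)$ otherwise, using an independent coin that we add to the label. Then each $\hat y_h$ is a codeword or a vertex of $Q$. Replacing $y_h$ by $\hat y_h$ in (15) does not change $r$.

We use (14) with the following $y'_h$, drawn independently of each other and of the label. Draw a copy of $\hat y_h$ given $F_h$. If it is a codeword, then with probability $1/2$ draw a second codeword from the same conditional law. If the two differ, output their midpoint plus $1/8$ times a random signed coordinate vector, which lies in $Q$. In all other cases output the first draw.

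The player mixes equally the three random points that witness the explorability of $x^\circ$, of (13), and of this instance of (14). It then plays a random vertex whose mean is the resulting point. So $CA$ dominates all three second moments. The third is block diagonal, so $CA$ dominates each of its blocks.

*Step 4: The easy terms.* By (13) we have $\mathbb E_\nu\|x^+\|^2_{A^{-1}}\le Ckm\cdot k^2d/d^4\le C$. The entropy of $(i,b)$ is at most $Ckm$. So by (11), $x^+$ costs at most $Ckm$.

The term $\mathbb E_\nu[x^\circ\mid Z]$ has mean square $A^{-1}$ norm at most $Cd$. By Step 1 it costs at most $Cd\log d$.

Now fix $h$. Let the statistic $K$ record whether $F_h$ holds and, if so, either which vertex of $Q$ equals $\hat y_h$ or just that $\hat y_h$ is a codeword. Split $\mathbf 1_{F_h}[\hat y_h-\bar y_h]_h$ into its conditional mean $w'$ given $K$ and the remainder $w''$. Then $\mathbb E_\nu\|w'\|^2_{A^{-1}}\le CD$, and $K$ has entropy at most $C\log m$.

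Let $p$ be the probability that $F_h$ holds and $\hat y_h$ is a codeword other than the likeliest one given $F_h$. Then $\mathbb E_\nu\|w''\|^2\le4p/D$. The event that $F_h$ holds and $y'_h$ is a perturbed midpoint has probability at least $p/2$. So $CA$ dominates $(p/D)I$ on the coordinates $y_h$, and $\mathbb E_\nu\|w''\|^2_{A^{-1}}\le C$. Also $w''$ is a function of $\mathbf 1_{F_h}\hat y_h$, which has entropy at most $Cm$.

The definition of $F_h$ changes at most once during play. Hence each of the $k$ terms in the sum in (15) costs at most $Cm\log m$.

*Step 5: The current level.* There remains $w=x^\circ-\mathbb E_\nu[x^\circ\mid Z]$, which vanishes in stage $k+1$. It is supported on $y_j$ and slot $i$ of $u_j$, so $\mathbb E_\nu\|w\|^2_{A^{-1}}\le Ckm$. Using (11) directly would give cost $Ck^2m^2$. We must save a factor $k$.

Let $S=b_j\mathbf 1\{b_{<j}=\hat b_{<j}\}$. Let $\pi$ be the posterior law of $i$ given $S\ne0$ at the start of the stage. Say the label is *flagged* on this turn if $S\neq0$ and $\nu(i\mid S)>2\pi_i$. We have $r(w)=-\mathbb E_\nu[w\cdot(\ell^{Z,b_j}-\bar\ell)]$. Write

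$$\ell^{Z,b_j}-\bar\ell=\begin{cases}(\ell^{Z,b_j}-\ell^{i,S})+(\ell^{i,S}-\bar\ell)&\text{if flagged,}\\(\ell^{Z,b_j}-\ell^{S})+(\ell^{S}-\bar\ell)&\text{otherwise.}\end{cases}$$

This splits $r(w)$ into three parts.

The first bracket has mean square $A$ norm at most $16I_t(Z,b_j\mid S)$. Since $(Z,S)$ determines $b_j$ on $E_j$, the argument for (12) shows these informations have expected sum at most $C\log d$ in each stage. So this part costs at most $Ckm\cdot k\log d$.

Next take $\theta=\ell^S-\bar\ell$ on unflagged labels. The event $\{S=0\}$ contributes nothing, because it is $Z$-measurable, $\theta$ is constant on it, and $\mathbb E_\nu[w\mid Z]=0$. Let $\Sigma_{i'}=\mathbb E_\nu[\mathbf 1\{i=i'\}ww^\top]$. These matrices have rank at most $9m$ and their sum is at most $CA$. By Cauchy-Schwarz the square of the contribution is at most

$$\mathbb E_\nu\big[\pi_i\|w\|^2_{\Sigma_i^{-1}}\big]\ \mathbb E_\nu\Big[\mathbf 1\{S\ne0,\text{ unflagged}\}\frac{\|\theta\|^2_{\Sigma_i}}{\pi_i}\Big]\le9m\cdot2\,\mathbb E_\nu\sum_{i'}\|\theta\|_{\Sigma_{i'}}^2\le Cm\,I_t(S).$$

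In each stage $S$ has entropy at most $Cm$. So this part costs at most $Ckm^2$.

Finally take $\ell^{i,S}-\bar\ell$ on flagged labels. Let $P_j$ be the probability that the true label is flagged at some turn of stage $j$. We claim

$$\sum_jP_j\le6\log k.\tag{16}$$

Let $\mathcal K_j$ be generated by $b_{<j}$, the event $\{n\ge j\}$, and the history at the start of stage $j$ (the whole history if that stage is not reached). These $\sigma$-fields increase with $j$.

Fix $i'$, and let $M_-$ and $M_+$ be the probabilities of $\{i=i'\}$ given $\mathcal K_j$ and $\mathcal K_{j+1}$. Between them lies the martingale $M_t$ obtained by conditioning on $\mathcal K_j$, on $b_j$, and on the history before turn $t$ of the stage. On $\{S\ne0\}$ we have $M_-=\pi_{i'}$ and $M_t=\nu(i'\mid S)$.

The function $f(M)=M\log(M/M_-)-M+M_-$ is convex and nonnegative, and it is at least $M/6$ for $M\ge2M_-$. Stop when $M_t$ first exceeds $2M_-$. This shows the probability that $i=i'$ and a flag occurs is at most $6\,\mathbb E f(M_+)$. Summing over $i'$ bounds $P_j$ by six times the drop in the conditional entropy of $i$ from $\mathcal K_j$ to $\mathcal K_{j+1}$. These drops sum to at most $\log k$, which proves (16).

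Let $\nu_1$ be the posterior probability of the true value of $(i,S)$ when it is first flagged in stage $j$. Given $(i,S)$, the logarithm of that posterior probability increases in expectation by at least $\|\ell^{i,S}-\bar\ell\|_A^2/8$ per turn, and it never exceeds zero. Hence

$$\mathbb E\sum_{t\text{ in stage }j}\mathbf 1\{\text{flagged}\}\|\ell^{i,S}-\bar\ell\|_A^2\le8\,\mathbb E\big[\mathbf 1\{\text{a flag occurs}\}\log(1/\nu_1)\big].$$

For each of the $k2^m$ values of $(i,S)$ with $S\neq0$, the first flag is a stopping time for the player. So a flag occurs with $\nu_1\le a$ with probability at most $k2^ma$. Integrating this tail bounds the right-hand side by $8\big(P_j\log(k^22^m)+1/k\big)$. By (16) the sum over stages is at most $Cm\log k$. By Cauchy-Schwarz this part costs at most $Ckm\cdot m\log k$.

Since $d\le6km^2$, we have boundedly many terms of cost at most $Ckm^2\log m$, and $k$ terms of cost at most $Cm\log m$. The regret is at most $C(m\sqrt k+k\sqrt m)\sqrt{T\log m}$, and $k\le m$ finishes the proof. ■

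## 6. Variants of the Main Theorem

The constants in Theorem 1 do not depend on the number of vertices, and the theorem extends to every compact convex domain $X$ that otherwise satisfies Assumption 1. Pick $x_0$ in the relative interior of $X$, and a polytope $\mathcal P\supset X$ such that $\mathcal P'=(1-1/T)\mathcal P+x_0/T$ lies in $X$. A player for $X$ can be used on $\mathcal P$, and a player for $\mathcal P'$ can be used on $X$, each at an extra cost of at most $2$. Since $\mathcal P'$ is a linear image of $\mathcal P$, the two polytopes have the same minimax values.

Our players use only vertices, while our lower bounds allow any point of the polytope. So both theorems also hold in combinatorial problems where the action must be a vertex.

The gap is due to bandit feedback. With full information any player can be replaced by its mean action given the past losses. The new player is deterministic, and on every loss sequence its regret equals the old player's expected regret on that sequence. Hence $V_T=\overline V_T$.

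## 7. Summary and Conclusions

Against adaptive adversaries, pseudo-regret $d^\alpha\sqrt T$ guarantees that expected regret $d^{(1+2\alpha)/3}\sqrt T$ is achievable, and in general it guarantees nothing better. The largest possible ratio between the two minimax values is $d^{1/6}$. All of this is up to powers of $\log T$.

Some questions remain. Our players come from minimax and fixed point theorems and are not efficient. We have not treated horizons below $d^{C_0}$, or tried to find the right powers of $\log T$. The proof of Theorem 1 also uses constant losses to add noise to the feedback, so it does not cover purely linear losses on a domain such as the centred ball.

## Appendix

**Lemma 7** Let $w\ge1$ and let $Z\in\mathbb R^d$ be a random vector with $\|Z\|\le T/(2\sqrt d)$. Suppose $\mathbb E[Z\cdot G]\le w$ for every coupling of $Z$ with a standard Gaussian $G$. Fix one coupling and put $\Lambda=\mathbb E[ZG^\top]$ and $\theta=\varepsilon G+\sqrt{1-\varepsilon^2}\,G'$, with $G'$ an independent standard Gaussian. Then $\mathbb E[Z\mid\theta]$ is a smooth function of $\theta$, with a bounded Jacobian $\varepsilon D(\theta)$ that satisfies $\mathbb E\|D(\theta)-\Lambda\|_*\le w/4$.

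**Proof** Let $f(G)=\mathbb E[Z\mid G]$, and let $g,g'$ be independent standard Gaussians. For $|r|\le1/2$ put

$$P_rf(x)=\mathbb E f\big(rx+\sqrt{1-r^2}\,g'\big),\qquad D_r(x)=\frac{\mathbb E\big[f(rx+\sqrt{1-r^2}\,g')\,g'^\top\big]}{\sqrt{1-r^2}}.$$

Then $\mathbb E[Z\mid\theta]=P_\varepsilon f(\theta)$, the Jacobian of $P_rf$ is $rD_r$, and $D_0=\Lambda$. So $D=D_\varepsilon$.

If $O(g)$ is an orthogonal matrix depending on $g$, then $O(g)g'$ is standard Gaussian. The hypothesis therefore gives $\mathbb E\|D_r(g)\|_*\le w/\sqrt{1-r^2}\le2w$.

Choose orthogonal matrices $U(g)$ with $\operatorname{tr}\big(U(g)(D_\varepsilon(g)-\Lambda)\big)=\|D_\varepsilon(g)-\Lambda\|_*$. Let $\varphi(r)=\mathbb E\operatorname{tr}(U(g)D_r(g))$. Then $|\varphi|\le2w$, and we must bound $\varphi(\varepsilon)-\varphi(0)$.

The Ornstein-Uhlenbeck operators $P_r$ satisfy $D_r=P_{2r}D_{1/2}$. Expanding in Hermite polynomials gives $\varphi(r)=\sum_ja_j(2r)^j$, where by Cauchy-Schwarz and Bessel's inequality

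$$|a_j|\le\sqrt d\,\big(\mathbb E\|D_{1/2}(g)\|_F^2\big)^{1/2}\le T.$$

On $[-1/4,1/4]$, truncating the series at degree $n_0$ changes it by at most $T2^{-n_0}\le w/20$. The truncation is bounded by $3w$ there. By Bernstein's inequality for polynomials its derivative is at most $14n_0w$ on $[-1/8,1/8]$. Hence $\varphi(\varepsilon)-\varphi(0)\le w/10+14n_0\varepsilon w\le w/4$. ■

**Lemma 8** If $\gamma I\preceq U_j\preceq2dI$ for $j=0,\dots,N$, then $\sum_{j=1}^N\operatorname{tr}\big(U_{j-1}^{-1}(U_{j-1}-U_j)\big)\le d\log(2d/\gamma)$.

**Proof** By concavity of $\log\det$, the $j$-th term is at most $\log\det U_{j-1}-\log\det U_j$. ■

The last lemma is a martingale central limit theorem, proved by Lindeberg's method.

**Lemma 9** Let $\xi_1,\dots,\xi_\tau\in\mathbb R^d$ be martingale differences on a finite probability space with $\sigma$-field $\mathcal G$. Suppose their conditional covariances satisfy $\Sigma_t\preceq I$, and $\|\xi_t\|\le b$ for some $b\ge\sqrt d$. Let $\eta=\sum_t\xi_t/\sqrt{2\tau}$. Then on an extension there is a standard Gaussian $G$ with $\mathbb E\big\|\eta-\mathbb E[G\mid\mathcal G]\big\|^2\le Cd\,(bd/\sqrt\tau)^{1/2}$.

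**Proof** Take independent standard Gaussians $g_0,\dots,g_\tau$. The vectors $\xi_t'=\xi_t+(I-\Sigma_t)^{1/2}g_t$ have conditional covariance $I$ and $\mathbb E\|\xi'_t\|^3\le Cbd$. Put $S_t=\sum_{s\le t}\xi'_s/\sqrt\tau$ and $W=(S_\tau+g_0)/\sqrt2$. Then $\mathbb E[W\mid\mathcal G]=\eta$ and $\mathbb E\|W\|^2=d$.

For measurable $\varphi$ with $|\varphi|\le1$, let $f_t(x)=\mathbb E\varphi(x+\sqrt{2-t/\tau}\,g_0)$. The third derivatives of $f_t$ in unit directions are at most $C$, and $f_{t-1}(x)=\mathbb Ef_t(x+g_0/\sqrt\tau)$. Taylor's theorem gives $|\mathbb Ef_t(S_t)-\mathbb Ef_{t-1}(S_{t-1})|\le Cbd\,\tau^{-3/2}$. Summing over $t$ shows $W$ is within total variation $Cbd/\sqrt\tau$ of a standard Gaussian $G$.

Couple them so that $P(W\ne G)\le Cbd/\sqrt\tau$. Since $\mathbb E\|W\|^2=\mathbb E\|G\|^2$, the two second moments also agree on $\{W\ne G\}$. So

$$\mathbb E\|W-G\|^2\le4\,\mathbb E\big[\|G\|^2\mathbf 1\{W\ne G\}\big]\le Cd\sqrt{P(W\ne G)}.$$

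Conditioning on $\mathcal G$ and using Jensen's inequality completes the proof. ■
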